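\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\Br}{\mathsf{B}}

\title{The Price of Trust:\\ Optimal Learning When Users Can Strategize}
\author{Claude}
\date{Autonomous unpublished manuscript}

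\begin{document}
\maketitle

\begin{abstract}
Users who know that a platform learns from their behavior may change that behavior to steer it. Cen, Ilyas and M\k{a}dry showed that this corrupts the platform's data, and proposed \emph{trustworthy} algorithms, under which even a perfectly patient user has no reason to strategize. We study what such algorithms can learn, and how fast, when each departure from natural behavior costs the user $\lambda>0$ and there are no payments.

Our main result is that, for a fixed set of propositions, the minimax regret of trustworthy learning over $T$ rounds is $\widetilde\Theta(T^{1-\min\{\lambda,1\}/2})$. Trust is polynomially expensive when $\lambda<1$, even if the user and the platform have the same objective, and the classical $\sqrt T$ rate returns exactly at $\lambda=1$. Under our algorithm no stationary deviation gains anything, and every optimal adaptive policy behaves naturally in all $T$ rounds with high probability. The lower bound survives even if users are allowed to gain almost $\sqrt T$. We also treat platforms with objectives of their own: an individually rational personalization rule can be learned trustworthily whenever it satisfies one static inequality, which every trustworthy algorithm must satisfy.
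\end{abstract}

\section{Introduction}

A recommender system treats a click as evidence about what its user likes. The user, however, may treat the same click as a way to control what she sees next. She may skip a video that she would enjoy so that its genre does not take over her feed. Such behavior has been documented experimentally \cite{CIALM24}.

Cen, Ilyas and M\k{a}dry \cite{CIM23} model this \emph{strategization} as a repeated game. Their user is perfectly patient, so the platform cannot deter her by delaying its reactions. She is held back only by what it costs her to act against her immediate inclination. They show that strategization can make a platform's data useless for counterfactual prediction. As a remedy they propose \emph{trustworthy} algorithms, which give the user no incentive to strategize and still give her a high payoff.

This proposal raises a basic question: can an algorithm be trustworthy and still learn well? An algorithm that ignores its user gives her no reason to strategize. An algorithm that learns must let her behavior affect her future, and a patient user will exploit that influence whenever it is worth the cost. Sharing her objective does not remove the problem. A user who already knows her taste gains nothing from exploration, so she is tempted to exaggerate in order to end it early.

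\paragraph{Contributions.}
We answer this question for a platform that chooses among finitely many propositions. Trustworthy no-regret learning is possible whenever deviating has a positive cost $\lambda$, and that cost determines the exponent of the optimal regret. To our knowledge, these are the first no-regret bandit algorithms that remove an undiscounted user's incentive to falsify her feedback without using payments, and the first lower bounds for such algorithms.

\subsection{Summary of contributions}

\paragraph{The price of trust has a phase transition.}
With $K$ propositions and $T$ rounds, unconstrained learning has minimax regret $\Theta(\sqrt{KT})$ \cite{ACFS02,AB09}. For trustworthy algorithms, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following bounds, each capped at $T$ and stated up to logarithmic factors.
\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Cost of one deviation} & \textbf{Lower bound} & \textbf{Upper bound}\\
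\midrule
$0<\lambda\le 1$ & $K\,T^{1-\lambda/2}$ & $K^{1+\lambda/2}\,T^{1-\lambda/2}$\\
$\lambda\ge 1$ & $K^{\max\{1/\lambda,\,1/2\}}\sqrt T$ & $K^{1/\lambda+1/2}\sqrt T$\\
\bottomrule
\end{tabular}
\end{center}
The exponent of $T$ is tight for every $\lambda$. In general a gap of at most $\sqrt K$ remains. The upper bound is also tight in $K$ among algorithms that give an indifferent user a balanced feed, as ours does.

\paragraph{The notion of trust can be neither relaxed nor strengthened by much.}
For $\lambda<1$, any algorithm with regret $o(T^{1-\lambda/2})$ lets some user gain $\Omega(\sqrt T/\log^2T)$ by strategizing. Algorithms with logarithmic regret, such as UCB, fail to be trustworthy at every fixed $\lambda$. Conversely, requiring natural behavior to be optimal after \emph{every} history, however unlikely, forces linear regret (Proposition~\ref{prop:sharp}).

\paragraph{In the long run, trust is a static constraint.}
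A platform may wish to maximize revenue or engagement instead of the user's payoff. Theorem~\ref{thm:char} shows that an individually rational personalization rule can be learned trustworthily provided that no type of user wants to imitate another forever. This condition is necessary. Hence adaptive manipulation imposes no further constraint in the long run, and the platform's design problem is an (infinite-dimensional) linear program.

\section{Related work}

Our starting point is \cite{CIM23}, from which we take the patient user, the total-variation cost of strategizing, and the two requirements of trust. That work studies limiting payoffs against a Bayesian platform and suggests interventions, but gives no trustworthy learning algorithm or rate. Haupt, Hadfield-Menell and Podimata \cite{HHP23} study how users distort their consumption to signal their type. Eliaz and Spiegler \cite{ES19} observe that an agent may misreport even to an estimator that acts in her interest.

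In online learning, guarantees against a non-myopic agent usually rely on discounting \cite{ARS13,HLNW22} or on payments. For example, Kandasamy et al.\ \cite{KGJS23} let agents misreport bandit feedback and use prices to bound both the regret and the gain from lying by $\widetilde O(T^{2/3})$. G\"u\c{c}l\"u, Bose and Ba\c{s}ar \cite{GBB26} find the minimax regret in a quadratic game where the follower has a manipulation budget; their learner tolerates manipulation and does not prevent it. A polynomial price of truthfulness is known for pay-per-click auctions \cite{BSS09,DK09}, where agents bid once and the feedback itself cannot be falsified. In other work the strategic parties are arms or experts competing to be selected \cite{BMSW19,KMM25}.

In economics, static falsification-proof mechanisms go back to Lacker and Weinberg \cite{LW89}; see Perez-Richet and Skreta \cite{PS24} for settings without transfers. Our inequality \eqref{eq:IC} is a constraint of this kind. The additional difficulty here is that the type must be estimated from noisy observations, each of which the user can falsify adaptively.

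Our construction borrows three ideas. Regularized welfare maximization is truthful given suitable payments \cite{HK12}. Degraded service can stand in for payments \cite{HR08}. Adding a logarithmic barrier to the entropy stabilizes small probabilities \cite{BCL18}.

\section{Model}\label{sec:model}

We use the game of \cite{CIM23} with a finite horizon and a private state drawn afresh in each round, an extension suggested in their Section~7.3.

\subsection{Setup}

The propositions are $\cZ=\{1,\dots,K\}$, the behaviors form a finite set $\cB$ with $|\cB|\ge2$, and the horizon is $T\ge K\ge2$. The user's \emph{type} $q=(q_z)_{z\in\cZ}\in\cQ:=\Delta(\cB)^K$ describes how she reacts when she gives no thought to the algorithm. She knows $q$ and the platform does not. In each round $t$:
\begin{enumerate}[itemsep=0pt]
\item The platform chooses a proposition $Z_t$.
\item The user privately observes her \emph{natural response} $X_t\sim q_{Z_t}$ and chooses a behavior $B_t$.
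\item The platform observes $B_t$, and the user receives $U(Z_t,X_t)-\lambda\mathbf 1\{B_t\ne X_t\}$.
\end{enumerate}
The platform knows the nonconstant function $U:\cZ\times\cB\to[0,1]$ and the \emph{deviation cost} $\lambda>0$, which includes both effort and forgone enjoyment. Our positive results hold, with the same proofs, if $\lambda$ is only a lower bound on the cost of each deviation.

\paragraph{Committing to an algorithm.}
An \emph{algorithm} is a randomized map from past propositions and behaviors to the next proposition. The platform announces it in advance. The user then chooses a \emph{policy}, which may be randomized and may depend on everything she has seen. Her objective is her expected total payoff, without discounting.

\paragraph{Notation.}
Let $u_z(q)=\E_{X\sim q_z}U(z,X)$, so that $|u_z(q')-u_z(q)|\le\TV(q'_z,q_z)$. Let $\mathbf e=(1/K,\dots,1/K)$ and $\lb=\min\{\lambda,1\}$. For $p\in\Delta(\cZ)$, write
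\[
c(p;q',q)=\sum_z p_z\,\TV(q'_z,q_z).
\]
Inequalities between vectors are coordinatewise.

\subsection{Examples}

\begin{example}[Ratings]\label{ex:ratings}
Propositions are genres, $\cB=\{0,1\}$ and $U(z,b)=b$. The user watches a video from the proposed genre, enjoys it with probability $u_z$, and rates it. A false rating costs her $\lambda$, which may be far less than the value of a good video.
\end{example}

\begin{example}[Clicks]
As in the stylized example of \cite{CIM23}, the user gets $+1$ for clicking an item she likes, $-1$ for clicking one she dislikes, and $0$ for not clicking. Items are drawn at random from the proposed genre. Either kind of deviation costs exactly $1$, so this is Example~\ref{ex:ratings} at the critical value $\lambda=1$.
\end{example}

\section{Strategization and trust}\label{sec:trust}

\subsection{Naive user}

The \emph{naive} user always plays $B_t=X_t$. Let $N_z$ be the number of rounds in which $z$ is proposed. The \emph{feed} of an algorithm is the map $f:\cQ\to\Delta(\cZ)$ given by $f_z(q)=\E[N_z]/T$ for a naive user of type $q$. The algorithm's \emph{regret} is
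\[
\Reg(q)=T\Big(\max_z u_z(q)-u(q)\cdot f(q)\Big),\qquad \Reg=\sup_{q\in\cQ}\Reg(q).
\]

\subsection{Strategic user}

A policy is \emph{stationary} if it draws $B_t$ from a fixed distribution given $(Z_t,X_t)$. These are the counterparts of the user strategies in \cite{CIM23}. A policy is \emph{optimal} if it maximizes the user's objective among all policies. Optimal policies exist because the game is finite.

\begin{definition}[Trustworthy algorithm]\label{def:trust}
An algorithm is \emph{strategy-proof} if, for every type, no stationary policy earns more than the naive one. It is \emph{trustworthy with error $\delta$} if, in addition, every optimal policy of every type satisfies
\[
\bbP(B_t=X_t\text{ for all }t\le T)\ge1-\delta .
\]
\end{definition}

\paragraph{Understanding the definition.}
Strategy-proofness is the finite-horizon form of the first requirement of trust in \cite{CIM23}. Our additional condition says that the entire dataset produced by an optimizing user is, with probability $1-\delta$, the one she would have produced naively. Their second requirement is that the naive user's average payoff be at least some $\kappa$. That payoff is $\max_zu_z(q)-\Reg(q)/T$, so our regret bounds say how close $\kappa$ can be to its first-best value.

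\section{Stylized example}\label{sec:example}

We first explain informally where the exponent comes from. Take Example~\ref{ex:ratings} with two genres, and let $s(\Delta)$ be the share of the feed given to the worse genre when it trails by $\Delta$.

\paragraph{Exploration cannot shrink quickly.}
A user whose gap is $\Delta$ can pretend that it is $\Delta'>\Delta$ by withholding some positive ratings from the worse genre. Per round she gains $\Delta(s(\Delta)-s(\Delta'))$. She pays only when that genre is shown, so her cost is $\lambda s(\Delta')(\Delta'-\Delta)$. If this is never profitable, then $s$ decays no faster than $\Delta^{-\lambda}$. A gap of order $T^{-1/2}$ cannot be detected, so $s$ is of constant order there. At a constant gap, $s$ is therefore at least of order $T^{-\lambda/2}$, and the regret is at least of order $T^{1-\lambda/2}$.

\paragraph{Why this rate is hard to attain.}
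Losing a constant factor in the incentive analysis changes the exponent. An optimal algorithm must let a typical rating of the worse genre be worth almost $\lambda$ to the user, while ensuring that no sequence of lies is worth its cost. This includes lies that steer the algorithm to states where further lies are cheap. With more than two genres, it must also cope with near-ties at many scales at once.

\section{Trust and its price}\label{sec:main}

We now state our main results. Section~\ref{sec:design} describes the algorithms, and the appendices contain the proofs.

\subsection{Trust slows learning when strategizing is cheap}

Call an algorithm \emph{even-handed} if, for every naive user whose $u_z(q)$ are all equal, $\bbP(N_z>2T/K)\le K^{-2}$ for each $z$.

\begin{theorem}\label{thm:lower}
There is a universal $c_0>0$ such that, in Example~\ref{ex:ratings}, every strategy-proof algorithm has
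\[
\Reg\ge c_0\min\big\{T,\ K^{\min\{1,1/\lambda\}}\,T^{1-\lb/2}\big\}.
\]
If the algorithm is also even-handed, then $\Reg\ge c_0\min\{T,\ K^{\min\{1,1/\lambda\}+\lb/2}\,T^{1-\lb/2}\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. The dependence on $K$ comes from a second way to exaggerate. The user can inflate her ratings of her favorite genre, so its share can grow from $1/K$ no faster than $\Delta^\lambda$.
\end{proof}

\subsection{Trustworthy algorithms attain the optimal exponent}

For $\delta\in(0,1/2]$, let $\Lambda=500\,\lceil|\cB|+\log(T/\delta)\rceil$.

\begin{theorem}\label{thm:upper}
For every $U,\lambda,K,T$ and $\delta\in(0,1/2]$, there is an even-handed algorithm that is trustworthy with error $\delta$ and has
\[
\Reg\le C\,\Lambda^{17}\,K^{\min\{1,1/\lambda\}+\lb/2}\,T^{1-\lb/2},
\]
where $C$ is a universal constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
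\end{proof}

For fixed $K$ and $\delta=1/\mathrm{poly}(T)$, the minimax regret of trustworthy learning in Example~\ref{ex:ratings} is thus $\widetilde\Theta(T^{1-\min\{\lambda,1\}/2})$. When $\lambda\ge\log K$, the upper bound is $\widetilde O(\sqrt{KT})$, so trust costs only logarithmic factors.

\subsection{Weaker and stronger notions of trust}

\begin{proposition}\label{prop:sharp}
There is a universal $c_1>0$ such that the following hold in Example~\ref{ex:ratings}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\lambda\le1$ and no type can gain more than $c_1\sqrt T/\log^2T$ with a stationary policy, then $\Reg\ge c_1T^{1-\lambda/2}$.
\item Every strategy-proof algorithm has $\Reg(q)\ge\sqrt T/(32\max\{1,\lambda\})$ for some $q$ whose best proposition leads all others by $1/2$.
\item If the naive policy is optimal for every type, then $\Reg\ge T/(8(1+\lambda))$.
\end{enumerate}
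\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

A user can never gain more than the regret, so for fixed $K$ standard algorithms limit her gain to $O(\sqrt T)$. The threshold in (a) is therefore sharp up to logarithms. UCB has regret $O(K\log T)$ on the instances in (b) \cite{ACF02}, so it is not strategy-proof for large $T$, whatever the value of $\lambda$. Part (c) shows that Definition~\ref{def:trust} must allow $\delta>0$.

\subsection{In the long run, only imitation constrains the platform}

A \emph{rule} is a measurable map $f:\cQ\to\Delta(\cZ)$. Consider the conditions
\begin{align}
u(q)\cdot\big(f(q')-f(q)\big)&\le\lambda\,c(f(q');q',q)&&\text{for all }q,q'\in\cQ,\tag{IC}\label{eq:IC}\\
u(q)\cdot\big(f(q)-\mathbf e\big)&\ge0&&\text{for all }q\in\cQ.\tag{IR}\label{eq:IR}
\end{align}
The first says that no type wants to imitate another. The second is individual rationality: no type prefers the unpersonalized feed.

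\begin{theorem}\label{thm:char}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The feed of every strategy-proof algorithm satisfies \eqref{eq:IC}.
\item If a rule $f$ satisfies \eqref{eq:IC} and \eqref{eq:IR}, then for each $T$ there is an algorithm, trustworthy with error $1/T$, such that the feeds converge to $f$ at almost every type as $T\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), type $q$ can draw $B_t$ using a maximal coupling of $q_{Z_t}$ and $q'_{Z_t}$. This policy is stationary, and the platform sees a naive user of type $q'$. The user's average payoff is $u(q)\cdot f(q')-\lambda c(f(q');q',q)$, which must be at most $u(q)\cdot f(q)$. For (b), see Appendix~\ref{app:char}.
\end{proof}

The rule $f$ may be discontinuous. Suppose the platform has any bounded payoff $V(z,b)$ and a prior over types that has a density. Its expected payoff is linear in $f$, as are \eqref{eq:IC} and \eqref{eq:IR}. By (b), trustworthy algorithms approach the value of this linear program. By (a), no strategy-proof algorithm with an individually rational feed exceeds that value at any horizon.

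\section{Trustworthy algorithm design}\label{sec:design}

Both positive results use one procedure, which turns static rules into a trustworthy algorithm.

\subsection{From static rules to algorithms}\label{sec:blocks}

Fix $\eta\in(0,1/4]$ with $\eta\lambda\ge\Lambda^{-2}$. Divide the horizon into blocks of lengths $T_1,\dots,T_J$, where $T_1\le\dots\le T_{J-1}$ and $T_{j+1}\le(1+\eta)T_j$ for all $j<J$. Fix rules $P_1,\dots,P_{J-1}$, and let $\phi(t)=\min\{1,(1-t)_+/\eta\}$. Starting from $p^1=\mathbf e$, the platform does the following in block $j$ (only Step~1 if $j=J$).
\begin{enumerate}[itemsep=2pt]
\item \textbf{Propose.} Let $n_z=T_jp^j_z$. Propose each $z$ either $\lfloor n_z\rfloor$ or $\lceil n_z\rceil$ times, rounding at random so that the counts sum to $T_j$ and have means $n_z$.
\item \textbf{Estimate.} Let $\hat q^j_z$ be the weighted empirical distribution of the responses to $z$ in this block, in which the $i$th response has weight proportional to $\phi(i/n_z)$.
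\item \textbf{Update.} Set
\[
p^{j+1}=\theta_jP_j(\hat q^j)+(1-\theta_j)\mathbf e,\qquad
\theta_j=\min\Big\{1,\ \min_z\frac{(1+\eta)\,p^j_z}{P_{j,z}(\hat q^j)}\Big\}.
\]
\end{enumerate}
Each response directly controls only the next block, which has about the same length as its own. The factor $\theta_j$ stops the user from lying about a proposition while it is rare and profiting once it is common. The taper $\phi$ makes the estimates smooth in the sample sizes, which her earlier lies can change.

The rules must satisfy a version of \eqref{eq:IC} and \eqref{eq:IR} that tolerates sampling noise. Put
\[
\sigma=\frac{10\sqrt\Lambda}{\eta},\qquad\sigma_j=\frac{\sigma}{\sqrt{T_j}},\qquad
\|h\|_{j,q}=\sigma_j\sum_z\frac{|h_z|}{\sqrt{P_{j,z}(q)}} .
\]
Write $p\approx p'$ if $|\log(p_z/p'_z)|\le\eta/8$ for all $z$, and let $P_0\equiv\mathbf e$.

\begin{assumption}\label{ass:rules}
There is $\lambda_0\in(0,\lambda]$ such that the following hold for all $1\le j<J$ and $q,q'\in\cQ$.
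\begin{enumerate}[label=(A\arabic*),itemsep=2pt]
\item (Enough samples.) $T_1/K\ge2/\eta$, and $T_jP_{j,z}(q)\ge2/\eta$ for all $z$.
\item (Robust incentives.) With $h=P_j(q')-P_j(q)$ and $h^\circ=\mathbf e-P_j(q)$,
\begin{align*}
u(q)\cdot h+(2+\lambda_0)\|h\|_{j,q}&\le(1-\eta)^4\lambda_0\,c(P_j(q');q',q),\\
u(q)\cdot h^\circ+(2+\lambda_0)\|h^\circ\|_{j,q}&\le0 .
\end{align*}
\item (Stability.) $P_j(q)\approx P_{j-1}(q)$. Also, $P_j(q')\approx P_j(q)$ whenever
\begin{equation}\label{eq:box}
\TV(q'_z,q_z)\le2\sigma_j\big/\sqrt{P_{j,z}(q)}\quad\text{for all }z.
\end{equation}
\end{enumerate}
\end{assumption}

\begin{proposition}\label{prop:reduction}
Under Assumption~\ref{ass:rules}, the algorithm is trustworthy with error $\delta$. For a naive user of type $q$, the following holds with probability at least $1-T^{-6}$: for all $j<J$, the estimate $q'=\hat q^j$ satisfies \eqref{eq:box}, and $p^{j+1}=P_j(\hat q^j)\approx P_j(q)$.
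\end{proposition}
\begin{proof}
See Appendix~\ref{app:reduction}. We show that on one high-probability event, \emph{any} $L$ deviations improve the user's propositions by at most $(1-\eta)\lambda L$.
\end{proof}

\subsection{A rule with the optimal exponent}\label{sec:rule}

The rule behind Theorem~\ref{thm:upper} mixes a smoothed best proposition with the uniform feed. For $x\in\mathbb R^K$, define
\[
\Psi(s)=\KL(s,\mathbf e)+\KL(\mathbf e,s),\qquad
\Phi(x)=\max_{s\in\Delta(\cZ)}\big\{x\cdot(s-\mathbf e)-\Psi(s)\big\},
\]
and let $s(x)$ be the maximizer. The potential $\Phi(x)$ measures how much a user with values $x$ can gain from personalization. Given $\alpha\in(0,\Lambda]$, let $\beta=\min\{1,\alpha\}$, $H=\Lambda^4$, $H_1=H\big(\tfrac{K+1}2\big)^{1/\alpha}$, and
\[
r(t)=\begin{cases}
0,&0\le t\le H,\\
\big((t/H)^\alpha-1\big)/K,&H\le t\le H_1,\\
1-\frac{K+1}{2K}\,(H_1/t)^\beta,&t\ge H_1 .
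\end{cases}
\]
This continuous schedule follows the two power laws in the lower bound. Finally, set
\begin{equation}\label{eq:rule}
P(x)=\mathbf e+\rho(x)\big(s(x)-\mathbf e\big),\qquad
\rho(x)=\frac{r(\Phi(x))\,\Phi(x)}{\Phi(x)+\Psi(s(x))},
\end{equation}
with $\rho(x)=0$ when $\Phi(x)\le H$. We use $P_j(q)=P(u(q)/\tau_j)$, where $\tau_j$ is slightly above the noise level of block $j$ and $\alpha$ is slightly below $\min\{\lambda,\Lambda\}$.

Smoothing alone would tempt the user to exaggerate near-ties. A payment of $\Psi(s(x))$ would remove that temptation. The factor $\Phi/(\Phi+\Psi)$ collects this payment in the form of extra uniform exploration. The user's gain over the uniform feed is then exactly $\Phi\,r(\Phi)$, so her incentives depend on a single number.

\subsection{Implications and limitations}

Cen, Ilyas and M\k{a}dry argue that trust and accurate estimation go together. Our algorithm gives this claim a quantitative form.

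\begin{corollary}\label{cor:estimation}
Run the algorithm of Theorem~\ref{thm:upper} against any optimal policy. With probability at least $1-2\delta$, the platform can estimate every $q_z$ to total variation error $\sqrt{12K\Lambda}\;T^{-1/2+\lb/4}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:estimation}.
\end{proof}

Three limitations remain. We do not determine the dependence on $K$ without even-handedness. We have not optimized the logarithmic factors, which are too large for practical use. Finally, the platform must know $U$ and a lower bound on $\lambda$, and it observes only behaviors. A separate channel through which users state their preferences, such as those recommended in \cite{CIM23}, is outside our model and can evade the lower bound.

\clearpage
\appendix

\section{Omitted Proofs: Lower Bounds}

In Example~\ref{ex:ratings} we identify a type with its vector $u\in[0,1]^K$, so that $\TV(q'_z,q_z)=|u'_z-u_z|$. By Theorem~\ref{thm:char}(a), the feed $f$ of a strategy-proof algorithm satisfies \eqref{eq:IC}.

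\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Choose $z$ with $f_z(\frac12,\dots,\frac12)\le1/K$. Let $(a,b)$ denote the type with $u_z=\frac12+a$ and all other coordinates $\frac12-b$. Write $p(a)=f_z(a,0)$.

\paragraph{A small lead cannot be detected.}
We use the change of measure of \cite{GMS19}. By the chain rule, the KL divergence from the history under $(a,0)$ to the history under $(0,0)$ is $Tp(a)\,\mathrm{kl}(\frac12+a,\frac12)\le4a^2Tp(a)$, where $\mathrm{kl}$ is the binary divergence. Apply data processing to the event that $z$ is proposed in a uniformly random round. For $\Delta_0=1/(8\sqrt T)$ this gives
\[
\mathrm{kl}\big(p(\Delta_0),p(0)\big)\le p(\Delta_0)/16 .
\]
Pinsker's inequality yields $p(\Delta_0)\le3/4$. The bound $\mathrm{kl}(p,p')\ge p\log(p/p')-p$ yields $p(\Delta_0)\le e^{17/16}p(0)\le3/K$. Hence, with $k=\max\{1,K/4\}$,
\begin{equation}\label{eq:start}
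p(\Delta_0)\le\frac3{4k}.
\end{equation}

\paragraph{The leader's share grows slowly.}
For $0<a<a'\le\frac12$, \eqref{eq:IC} gives $a(p(a')-p(a))\le\lambda p(a')(a'-a)$, that is, $p(a)\ge p(a')\big(1-\lambda(a'/a-1)\big)$. Multiplying along finer and finer geometric partitions of $[a,a']$ gives $p(a)\ge p(a')(a/a')^\lambda$. Therefore
\[
\Delta_1:=\min\{1/4,\ k^{1/\lambda}\Delta_0\}
\]
satisfies $p(\Delta_1)\le3/4$, and $\Reg(\Delta_1,0)\ge T\Delta_1/4$. This proves the first claim for $\lambda\ge1$.

\paragraph{The remaining share decays slowly.}
For $\Delta\in[\Delta_1,\frac12]$, let $s(\Delta)=1-f_z(\Delta_1,\Delta-\Delta_1)$, so that $s(\Delta_1)\ge1/4$. For $\Delta<\Delta'$, \eqref{eq:IC} gives $\Delta(s(\Delta)-s(\Delta'))\le\lambda s(\Delta')(\Delta'-\Delta)$, that is,
\begin{equation}\label{eq:decay}
\big(1+\lambda(\Delta'/\Delta-1)\big)\,s(\Delta')\ge s(\Delta).
\end{equation}
Refining as before, $s(\frac12)\ge\frac14(2\Delta_1)^\lambda$. For $\lambda\le1$ we conclude that
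\[
\Reg\ge\frac T2\,s(\tfrac12)\ge\frac T8\min\Big\{\frac12,\ k(2\Delta_0)^\lambda\Big\},
\]
which proves the first claim in this case.

\paragraph{Even-handed algorithms.}
For $K\le5$ the second claim follows from the first, so let $K\ge6$. Put $\Delta_0=\frac18\sqrt{K/T}$ and $n=\lfloor2T/K\rfloor$. The event $\{N_z>n\}$ is determined by the first $n$ responses to $z$, the responses to the other propositions, and the platform's coins. On these variables, the likelihood ratio of $(\Delta_0,0)$ to $(0,0)$ has second moment $(1+4\Delta_0^2)^n\le4$ under $(0,0)$. By Cauchy--Schwarz and even-handedness, the event has probability at most $2/K$ under $(\Delta_0,0)$. So $p(\Delta_0)\le4/K$, and \eqref{eq:start} holds with this $\Delta_0$ and $k=3K/16\ge1$. The previous two steps now give the second claim.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\paragraph{Part (a).}
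If stationary policies gain at most $\varepsilon$, then \eqref{eq:IC} holds with $\varepsilon/T$ added to its right side. The bound \eqref{eq:start}, with $\Delta_0=1/(8\sqrt T)$, did not use incentives. Let $n=\lceil\log^2(4\sqrt T)\rceil$ and define $h$ by $(1+h)^n=4\sqrt T$. Then $h\le2\log(1+h)$, so $nh^2\le4$.

Let $g_i=\Delta_0(1+h)^i$ and $s_i=1-f_z(\Delta_0,g_i-\Delta_0)$. Then $s_0\ge1/4$ and $g_n=1/2$. As in \eqref{eq:decay}, $(1+\lambda h)s_{i+1}\ge s_i-\varepsilon/(Tg_i)$. Multiplying by $(1+\lambda h)^i\le(1+h)^i$ and summing,
\[
(1+\lambda h)^ns_n\ge\frac14-\frac{8n\varepsilon}{\sqrt T}\ge\frac18\qquad\text{if }\varepsilon\le\frac{\sqrt T}{64n}.
\]
Since $h\le\log(1+h)+h^2/2$, we have $(1+\lambda h)^n\le e^{\lambda nh}\le e^2(4\sqrt T)^\lambda$. Thus $\Reg\ge Ts_n/2\ge c_1T^{1-\lambda/2}$.

\paragraph{Part (b).}
Apply \eqref{eq:decay} once, with $\Delta=\Delta_1$ and $\Delta'=\frac12$. This gives $s(\frac12)\ge\Delta_1/(2\max\{1,\lambda\})$. The regret at this type is $Ts(\frac12)/2$, and $\Delta_1\ge1/(8\sqrt T)$.

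\paragraph{Part (c).}
Let $u=(\frac34,\frac12,\dots,\frac12)$ and $u'=(\frac14,\frac12,\dots,\frac12)$. The same public histories have positive probability under naive play by either type. For such a history $\mathsf h$, let $W(\mathsf h)=\E[\sum_{t\le T}u_{Z_t}\mid\mathsf h]$ under naive play by type $u$. If $\mathsf h$ ends with a proposition, then deviating only at $\mathsf h$ is unprofitable for either natural response. Hence $|W(\mathsf h1)-W(\mathsf h0)|\le\lambda$.

Now follow $W$ along naive play by type $u'$. Its expected increment is zero at the platform's moves and at responses to $z\ne1$. At responses to proposition $1$ it is at least $-\lambda/2$. So $u\cdot f(u')\ge u\cdot f(u)-\frac\lambda2f_1(u')$, which rearranges to $f_1(u)\le(1+2\lambda)f_1(u')$. Therefore
\[
\Reg(u)+(1+2\lambda)\Reg(u')=\tfrac T4\big(1-f_1(u)+(1+2\lambda)f_1(u')\big)\ge\tfrac T4 ,
\]
and the claim follows.\qed

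\section{Omitted Proofs: From Rules to Algorithms}\label{app:reduction}

We prove Proposition~\ref{prop:reduction}. Fix the user's type $q$.

\subsection{A good event}

For every block $j$ and proposition $z$, draw in advance an independent \emph{tape} of $T$ independent samples from $q_z$. The $i$th proposal of $z$ in block $j$ takes its natural response from cell $i$ of this tape. No cell is read twice, so the game has the correct law under every policy.

Let $\cE$ be the event that, for every tape $(X_i)$, every $A\subseteq\cB$ and every interval $I$ of indices,
\[
\Big|\sum_{i\in I}\big(\mathbf 1\{X_i\in A\}-q_z(A)\big)\Big|\le\sqrt{\Lambda|I|}.
\]
One cell contributes at most $1\le\frac12\sqrt{\Lambda|I|}$ to this sum. By Hoeffding's inequality and a union bound, even conditionally on the value of any one cell, $\cE$ fails with probability at most
\begin{equation}\label{eq:delta0}
2^{|\cB|+1}T^4e^{-\Lambda/2}\le\delta_0:=\frac{\delta}{\Lambda^2T^6}.
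\end{equation}

For a tape of $z$ and a real $n\in[2/\eta,T]$, let $\tilde q(n)$ be the distribution of its entries under the weights $\phi(i/n)/D(n)$, where
\begin{equation}\label{eq:normalizer}
D(n)=\sum_{i\ge1}\phi(i/n)\ge n(1-\eta/2)-1\ge(1-\eta)n .
\end{equation}
Only cells $i<n$ have positive weight, so the rounding in Step~1 does not affect which cells enter the estimate. By (A1), every $n_z$ used in Step~2 is at least $2/\eta$, whatever the user does.

\begin{lemma}\label{lem:smooth}
On $\cE$, for all $n,n'\in[2/\eta,T]$,
\[
\TV(\tilde q(n),q_z)\le\frac{\sigma}{\sqrt n},\qquad
\TV(\tilde q(n),\tilde q(n'))\le\sigma\Big|\frac1{\sqrt n}-\frac1{\sqrt{n'}}\Big| .
\]
\end{lemma}
\begin{proof}
Fix $A$. Put $\xi_i=\mathbf 1\{X_i\in A\}-q_z(A)$ and $Y(n)=\sum_i\phi(i/n)\xi_i$, so that $\tilde q(n)(A)-q_z(A)=Y(n)/D(n)$. Both $Y$ and $D$ are continuous and piecewise smooth. The derivative of $\phi(i/n)$ in $n$ is $i/(\eta n^2)$ for $(1-\eta)n<i<n$ and zero elsewhere.

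A monotone sequence of weights in $[0,w]$ is a nonnegative combination of indicators of intervals, with coefficients summing to at most $w$. Hence on $\cE$ we have $|Y|\le\sqrt{\Lambda n}$ and $|Y'|\le\sqrt{\Lambda n}/(\eta n)$. Also $D\ge n/2$ and $0\le D'\le(\eta n+1)/(\eta n)\le3/2$. Thus $|Y/D|\le2\sqrt{\Lambda/n}$ and
\[
|(Y/D)'|\le(2/\eta+6)\sqrt\Lambda\,n^{-3/2}\le\tfrac\sigma2\,n^{-3/2}.
\]
Integrating in $n$ and maximizing over $A$ completes the proof.
\end{proof}

\subsection{The naive trajectory}

Let $a^j$ and $\bar q^j$ be the values of $p^j$ and $\hat q^j$ for the naive user. They are functions of the tapes. We show by induction that on $\cE$, $a^j\ge e^{-\eta/4}P_j(q)$ for all $j<J$. For $j=1$ this follows from (A3), since $a^1=P_0(q)$.

Suppose it holds for $j$. Lemma~\ref{lem:smooth} gives $\TV(\bar q^j_z,q_z)\le\sigma_j/\sqrt{a^j_z}$, so $\bar q^j$ satisfies \eqref{eq:box}. By (A3), $P_j(\bar q^j)\approx P_j(q)$, and hence $P_j(\bar q^j)\le e^{3\eta/8}a^j\le(1+\eta)a^j$. So $\theta_j=1$ and $a^{j+1}=P_j(\bar q^j)$. If $j+1<J$, then $P_{j+1}(q)\approx P_j(q)$ completes the inductive step.

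This proves the second assertion of the proposition. Since $a^{j+1}\le(1+\eta)a^j$, it also gives
\begin{equation}\label{eq:noise}
|u_z(q)-u_z(\bar q^j)|\le2\sigma_j\big/\sqrt{a^{j+1}_z}.
\end{equation}

\subsection{No sequence of deviations is worth its cost}

Run an arbitrary policy on the same tapes, and let $p^j,\hat q^j,\theta_j$ refer to this run. Let $L_j$ be its number of deviations in block $j$, and let $L=\sum_jL_j$.

\begin{lemma}\label{lem:pathwise}
On $\cE$, \ $\sum_{j=1}^JT_j\,u(q)\cdot(p^j-a^j)\le(1-\eta)\lambda L$.
\end{lemma}
\begin{proof}
For $1\le j<J$, put $h^j=p^{j+1}-a^{j+1}$ and
\[
m_j=\|h^j\|_{j,\bar q^j}=\sigma_j\sum_z|h^j_z|\big/\sqrt{a^{j+1}_z},\qquad m_0=0 .
\]
We have $h^j=\theta_j\big(P_j(\hat q^j)-P_j(\bar q^j)\big)+(1-\theta_j)\big(\mathbf e-P_j(\bar q^j)\big)$. Apply \eqref{eq:noise}, then the triangle inequality and (A2) at the pair $(\bar q^j,\hat q^j)$, and then $\theta_jP_j(\hat q^j)\le(1+\eta)p^j$:
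\begin{align}
u(q)\cdot h^j+\lambda_0m_j
&\le u(\bar q^j)\cdot h^j+(2+\lambda_0)m_j\notag\\
&\le\theta_j(1-\eta)^4\lambda_0\,c(P_j(\hat q^j);\hat q^j,\bar q^j)\notag\\
&\le(1+\eta)(1-\eta)^4\lambda_0\,c(p^j;\hat q^j,\bar q^j).\label{eq:onestep}
\end{align}
The estimates $\hat q^j_z$ and $\bar q^j_z=\tilde q(T_ja^j_z)$ differ for two reasons. First, by \eqref{eq:normalizer}, each deviation on $z$ in block $j$ moves $\hat q^j_z$ away from $\tilde q(T_jp^j_z)$ by at most $1/((1-\eta)T_jp^j_z)$. Second, the sample sizes differ, and Lemma~\ref{lem:smooth} bounds the effect of this. Using $p\,|p^{-1/2}-a^{-1/2}|\le|p-a|/\sqrt a$, we get
\[
c(p^j;\hat q^j,\bar q^j)\le\frac{L_j}{(1-\eta)T_j}+\sigma_j\sum_z\frac{|p^j_z-a^j_z|}{\sqrt{a^j_z}}\le\frac{L_j}{(1-\eta)T_j}+m_{j-1}.
\]
The last step uses $\sigma_j\le\sigma_{j-1}$ for $j\ge2$, and $p^1=a^1$ for $j=1$. Substitute this into \eqref{eq:onestep} and use $T_{j+1}\le(1+\eta)T_j$:
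\[
T_{j+1}\,u(q)\cdot h^j+\lambda_0T_{j+1}m_j\le(1-\eta)\lambda_0L_j+\lambda_0T_jm_{j-1}.
\]
When we sum over $j<J$, the terms involving $m$ telescope. The lemma follows since $\lambda_0\le\lambda$.
\end{proof}

\subsection{Trustworthiness}

Natural responses are fresh and the rounding is unbiased. So a policy's expected payoff is $\E[\sum_jT_j\,u(q)\cdot p^j-\lambda L]$. If $L=0$, then $p^j=a^j$ for all $j$. By Lemma~\ref{lem:pathwise} and $\eta\lambda\ge\Lambda^{-2}$, the policy's gain over naive play is at most
\begin{equation}\label{eq:gain}
-\Lambda^{-2}\,\bbP(\cE,\,L\ge1)+T\,\bbP(\cE^c,\,L\ge1).
\end{equation}
An optimal policy has nonnegative gain, so it satisfies $\bbP(L\ge1)\le(1+\Lambda^2T)\delta_0\le\delta$.

For a stationary policy, attach the user's randomization to the cells, independently across cells. Call a cell \emph{marked} if she would deviate on reading it, and let $\pi$ be the largest probability that a given cell is marked. There are at most $T^3$ cells, so the conditional bound \eqref{eq:delta0} gives $\bbP(\cE^c,L\ge1)\le T^3\pi\delta_0$. The first cell of every tape in block $1$ is always read, so $\bbP(\cE,L\ge1)\ge\pi(1-\delta_0)\ge\pi/2$. Hence \eqref{eq:gain} is at most $\pi(T^4\delta_0-\Lambda^{-2}/2)\le0$, and the algorithm is strategy-proof.\qed

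\section{Omitted Proofs: The Optimal Exponent}

We analyze the rule \eqref{eq:rule} on the convex set $\cD=\{x\in\mathbb R^K:\max_zx_z-\min_zx_z\le T\}$. The rule is unchanged when a constant is added to all coordinates of $x$. We abbreviate $s=s(x)$, $\Phi=\Phi(x)$, $\Psi=\Psi(s)$, $r=r(\Phi)$, $\rho=\rho(x)$ and $P=P(x)$.

\subsection{Preliminaries}

\paragraph{The maximizer.}
Let $w_z=Ks_z$ and $g(w)=\log w+1-1/w$. Then $\Psi=\sum_z(s_z-1/K)\log w_z$, with partial derivatives $g(w_z)$. This function is strictly convex and infinite on the boundary of the simplex. So the maximizer is unique, interior and smooth in $x$, and for some $\nu\in\mathbb R$,
\begin{equation}\label{eq:foc}
x_z=\nu+g(w_z)\quad\text{for all }z .
\end{equation}
Substituting into the definition of $\Phi$ gives
\begin{equation}\label{eq:Phi}
\Phi=\sum_z\Big(s_z-\frac1K\Big)\Big(1-\frac1{w_z}\Big)=\frac1K\sum_z\frac1{w_z}-1 .
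\end{equation}
Clearly $0\le\Phi\le\max_zx_z-x\cdot\mathbf e\le T$. By \eqref{eq:Phi} and Jensen's inequality, $\KL(\mathbf e,s)\le\log(1+\Phi)$. Together with $w_z\le K$, this gives
\begin{equation}\label{eq:logs}
0\le\Psi\le\log K+\log(1+T)\le\Lambda,\qquad|g(w_z)|\le\Lambda(1+1/w_z).
\end{equation}
Define the local norm $\|h\|_x=\sum_z|h_z|(1+1/w_z)$. From \eqref{eq:Phi} and $P_z\ge\min\{s_z,1/K\}$,
\begin{equation}\label{eq:norm}
\|s-\mathbf e\|_x\le4+\Phi,\qquad P_z^{-1/2}\le\sqrt K\,(1+1/w_z).
\end{equation}

\paragraph{The schedule.}
Let $m(\rho)=\min\{\rho+1/K,\,1-\rho\}$. Considering the two signs of $s_z-1/K$ shows that
\begin{equation}\label{eq:mass}
P_z\ge m(\rho)\,|s_z-1/K|,\qquad\text{and also}\qquad P_z\ge\rho s_z .
\end{equation}
Let $M(t)=m(r(t))$, which equals $r(t)+1/K$ for $t\le H_1$ and $1-r(t)$ for $t\ge H_1$. The formula for $r$ shows that $tM(t)$ is nondecreasing and that
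\begin{equation}\label{eq:schedule}
0\le t\,\frac{dr}{dt}\le\alpha M(t)\ \text{ almost everywhere},\qquad r(t)\le\frac{2tM(t)}H .
\end{equation}
For $t\le b$ we therefore have $dr/dt\le\alpha bM(b)/t^2$. Integrating,
\begin{equation}\label{eq:chord}
a\big(r(b)-r(a)\big)\le\alpha M(b)(b-a)\qquad\text{for }0\le a\le b .
\end{equation}
Finally, put $\zeta=2\Lambda/H=2\Lambda^{-3}$. When $\Phi>H$ we have $0\le r-\rho\le r\Psi/\Phi$. Since $m$ is $1$-Lipschitz, \eqref{eq:logs} and \eqref{eq:schedule} give, for all $x\in\cD$,
\begin{equation}\label{eq:rho}
0\le r-\rho\le\zeta M(\Phi),\qquad m(\rho)\ge(1-\zeta)M(\Phi).
\end{equation}

\subsection{Incentives}

Let $x,y\in\cD$. In this subsection a prime denotes a quantity evaluated at $y$. Put $h=s'-s$ and $t_z=w'_z/w_z$. By \eqref{eq:foc}, the Bregman divergence of $\Psi$ between $s'$ and $s$ is
\[
\Br:=\Phi-\big(x\cdot(s'-\mathbf e)-\Psi'\big)=\sum_z(k_z+l_z),
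\]
where $k_z=s'_z\log t_z-h_z\ge0$ and $l_z=(t_z-1-\log t_z)/K\ge0$.

The first lemma says that, to move the smoothed maximizer, the user must either lie substantially or accept a worse maximizer.

\begin{lemma}\label{lem:move}
With $d_s=\sum_zs'_z|y_z-x_z|$, we have $\|h\|_x\le29(d_s+\Br)$.
\end{lemma}
\begin{proof}
Let $\omega=\nu'-\nu$. By \eqref{eq:foc},
\[
a_z:=s'_z(y_z-x_z-\omega)=s'_z\big(g(w'_z)-g(w_z)\big)=k_z+h_z(1+1/w_z).
\]
Since $g$ is increasing, $a_z$ has the sign of $h_z$. The identity gives $\|h\|_x\le\sum_z|a_z|+\Br\le d_s+|\omega|+\Br$. It remains to bound $|\omega|$.

We first bound $\|h\|_1$. If $\omega\ge0$, every positive $h_z$ satisfies $h_z\le a_z\le s'_z|y_z-x_z|$. If $\omega<0$, every negative $h_z$ satisfies $|h_z|\le|a_z|+k_z\le s'_z|y_z-x_z|+k_z$. Since $\sum_zh_z=0$, in both cases $\|h\|_1\le2(d_s+\Br)$.

Let $I=\{z:w'_z\ge1/2\}$, which has $s'$-mass at least $1/2$. Take $z\in I$. If $w_z\ge1/4$, then $|h_z|/w_z\le4|h_z|$. Otherwise $t_z\ge2$, and $|h_z|/w_z=(t_z-1)/K\le4l_z$. Hence $\sum_{z\in I}|a_z|\le5\|h\|_1+4\Br$, and
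\[
|\omega|/2\le\sum_{z\in I}s'_z|\omega|\le d_s+\sum_{z\in I}|a_z|\le14(d_s+\Br).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ic}
Let $\alpha_1=(\alpha+\zeta)/(1-\zeta)$ and $d=\sum_zP'_z|y_z-x_z|$. Then
\begin{align*}
x\cdot(P'-P)+\Lambda^{-4}\|P'-P\|_x&\le\big(\alpha_1+200\Lambda^{-3}(1+\alpha_1)\big)\,d,\\
x\cdot(\mathbf e-P)+\Lambda^{-4}\|\mathbf e-P\|_x&\le0 .
\end{align*}
\end{lemma}
\begin{proof}
Since $x\cdot(s-\mathbf e)=\Phi+\Psi$, we have $x\cdot(P-\mathbf e)=r\Phi$. By \eqref{eq:norm}, $\|\mathbf e-P\|_x\le r(4+\Phi)\le5r\Phi$, because $r=0$ unless $\Phi>H$. This proves the second inequality.

\emph{The gain without noise.} Let $G=x\cdot(P'-P)$ and
\[
D:=(y-x)\cdot(s'-\mathbf e)=\Phi'-\Phi+\Br .
\]
By \eqref{eq:mass} and \eqref{eq:rho}, $(1-\zeta)M(\Phi')|D|\le d$. Moreover $G=r'\Phi'-\rho'D-r\Phi$, so
\[
G+\rho'\Br=\Phi(r'-r)+(r'-\rho')(\Phi'-\Phi).
\]
If $\Phi'\le\Phi$, both terms on the right are nonpositive. Otherwise, by \eqref{eq:chord} and \eqref{eq:rho}, their sum is at most
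\[
(\alpha+\zeta)M(\Phi')(\Phi'-\Phi)\le(\alpha+\zeta)M(\Phi')D\le\alpha_1d .
\]
In either case the slack $S:=\alpha_1d-G$ satisfies $S\ge\rho'\Br\ge0$.

\emph{The change in the feed.} We claim that
\begin{equation}\label{eq:claim}
\|P'-P\|_x\le200\Lambda\big((1+\alpha_1)d+S\big).
\end{equation}
Write $P'-P=\rho'h+(\rho'-\rho)(s-\mathbf e)$. By \eqref{eq:mass}, $\rho'd_s\le d$, so Lemma~\ref{lem:move} gives $\rho'\|h\|_x\le29(d+S)$. By \eqref{eq:norm}, it remains to bound $|\rho'-\rho|(4+\Phi)$.

Suppose $\Phi\ge1$. We have $G=\rho'\,x\cdot h+(\rho'-\rho)(\Phi+\Psi)$. Also $|x\cdot h|\le\Lambda\|h\|_x$ by \eqref{eq:foc} and \eqref{eq:logs}. Thus
\[
|\rho'-\rho|(4+\Phi)\le5\big(|G|+\Lambda\rho'\|h\|_x\big)\le5(\alpha_1d+S)+145\Lambda(d+S).
\]
Suppose instead $\Phi<1$, so that $\rho=0$. If $\rho'>0$, then $\Phi'>H$ and $D\ge\Phi'/2$. By \eqref{eq:schedule}, $d\ge M(\Phi')\Phi'/4\ge Hr'/8\ge5\rho'$. So in this case $|\rho'-\rho|(4+\Phi)\le d$.

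This proves \eqref{eq:claim}. Multiply it by $\Lambda^{-4}$ and add $G=\alpha_1d-S$. The coefficient of $S$ is $200\Lambda^{-3}-1<0$, so the first inequality follows.
\end{proof}

\subsection{Stability and payoff}

\begin{lemma}\label{lem:stable}
Let $x,y\in\cD$ and $\varepsilon\le1/10$. Suppose that for some constant $b$, $|y_z-x_z-b|\le\varepsilon(1+1/w_z(x))$ for all $z$. Then $|\log(P_z(y)/P_z(x))|\le30(1+\alpha)\varepsilon$ for all $z$.
\end{lemma}
\begin{proof}
We may take $b=0$. Move along the segment from $x$ to $y$ in unit time, and denote time derivatives by dots. As long as every $w_z$ is at most twice its initial value, $|\dot x_z|\le2\varepsilon(1+1/w_z)$. Differentiating \eqref{eq:foc} gives
\[
\dot x_z=\dot\nu+(1+1/w_z)\,\dot w_z/w_z .
\]
Since $\sum_z\dot w_z=0$, this implies $|\dot\nu|\sum_zw_z^2/(1+w_z)\le2\varepsilon K$. The sum is at least $K/2$ by Jensen's inequality. So $|\dot\nu|\le4\varepsilon$ and $|\dot w_z|/w_z\le6\varepsilon<\log2$. No $w_z$ can double in unit time, so these bounds hold on the whole segment.

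The function $\rho$ is Lipschitz along the segment and vanishes where $\Phi\le H$. Where $\Phi>H$, \eqref{eq:Phi} and \eqref{eq:logs} give
\[
|\dot\Phi|\le6\varepsilon(1+\Phi)\le12\varepsilon\Phi,\qquad
|\dot\Psi|\le6\varepsilon\Lambda\sum_zs_z(1+1/w_z)=12\varepsilon\Lambda .
\]
By \eqref{eq:schedule} and \eqref{eq:rho}, almost everywhere on this part of the segment,
\[
|\dot\rho|\le12\varepsilon\alpha M(\Phi)+r\,\frac{24\varepsilon\Lambda}{\Phi}\le12(1+\alpha)\varepsilon M(\Phi)\le24(1+\alpha)\varepsilon\,m(\rho).
\]
Finally, \eqref{eq:mass} gives $|\dot P_z|\le|\dot\rho|\,|s_z-1/K|+6\varepsilon\rho s_z\le30(1+\alpha)\varepsilon P_z$.
\end{proof}

\begin{lemma}\label{lem:payoff}
For $x\in\cD$, \ $\max_zx_z-x\cdot P\le2\Lambda+H_1^\beta\,\Phi^{1-\beta}$.
\end{lemma}
\begin{proof}
Let $\Gamma=\max_zx_z-x\cdot\mathbf e$. The left side equals $(\Gamma-\Phi)+\Phi(1-r)$. The second term is at most $H_1^\beta\Phi^{1-\beta}$ by the formula for $r$. For the first, mix a point mass on the best coordinate with $\mathbf e$, giving $\mathbf e$ weight $1/(1+\Gamma)$. Using this mixture in the definition of $\Phi$ shows that $\Phi\ge\Gamma-1-\log K-\log(1+\Gamma)\ge\Gamma-2\Lambda$.
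\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $R=K^{\min\{1,1/\lambda\}}\,T\,(K/T)^{\lb/2}$, and note that $R\ge K$. If $\lambda<1/\Lambda$ or $T\le\Lambda^{16}K$, then $T=O(\Lambda^{16}R)$. In these cases we cycle through the propositions and ignore the user, which is trustworthy and even-handed. Otherwise we run the algorithm of Section~\ref{sec:blocks} with
\begin{gather*}
\eta=1/\Lambda,\qquad\lambda_0=\min\{\lambda,\Lambda\},\qquad\alpha=(1-6\eta)\lambda_0,\\
T_1=\Lambda^{16}K,\qquad T_{j+1}=\lfloor(1+\Lambda^{-4})T_j\rfloor,\qquad
\tau_j=\Lambda^8\sqrt{K/T_j},\qquad P_j(q)=P\big(u(q)/\tau_j\big).
\end{gather*}
The last block is shortened to fit the horizon. Then $J=O(\Lambda^5)$. For $j<J$ we have $T^{-1/2}\le\tau_j\le1$, so $u(q)/\tau_j\in\cD$. Also $\sigma=10\Lambda^{3/2}\le\Lambda^2/2$, so
\begin{equation}\label{eq:scale}
2\sigma_j\sqrt K\le\Lambda^{-6}\tau_j .
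\end{equation}
We now verify Assumption~\ref{ass:rules}.

\paragraph{Condition (A1).}
Since $\Phi(u(q)/\tau_j)\le1/\tau_j$, the formula for $r$ gives
\begin{equation}\label{eq:floor}
P_{j,z}(q)\ge\frac{1-r}K\ge\frac{\tau_j^\beta}{2K}.
\end{equation}
Hence $T_jP_{j,z}(q)\ge T_j\tau_j/(2K)\ge2\Lambda$. Also $T_1/K\ge2\Lambda$.

\paragraph{Condition (A2).}
Because $\lambda_0\ge1/\Lambda$, we have $1+\lambda_0\le2\Lambda\lambda_0$. So $\alpha_1-\alpha\le2\zeta(1+\alpha)\le\eta\lambda_0$, and then $200\Lambda^{-3}(1+\alpha_1)\le\eta\lambda_0$. The coefficient of $d$ in Lemma~\ref{lem:ic} is therefore at most $(1-4\eta)\lambda_0\le(1-\eta)^4\lambda_0$.

Apply that lemma to $x=u(q)/\tau_j$ and $y=u(q')/\tau_j$, and multiply by $\tau_j$. We have $\tau_jd\le c(P_j(q');q',q)$. By \eqref{eq:norm} and \eqref{eq:scale}, $(2+\lambda_0)\|\cdot\|_{j,q}\le\Lambda^{-4}\tau_j\|\cdot\|_x$. This gives both inequalities of (A2).

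\paragraph{Condition (A3).}
We use Lemma~\ref{lem:stable} with $\varepsilon=\Lambda^{-3}$, for which $30(1+\alpha)\varepsilon\le\eta/8$. If \eqref{eq:box} holds, then \eqref{eq:norm} and \eqref{eq:scale} show that the lemma applies to $x=u(q)/\tau_j$ and $y=u(q')/\tau_j$.

Next, $\tau_1=1$, so $P_1\equiv\mathbf e=P_0$. For $j\ge2$, let $x=u(q)/\tau_{j-1}$ and $y=u(q)/\tau_j$. Then $y-x=\gamma x$ for some $0\le\gamma\le\Lambda^{-4}$. By \eqref{eq:foc} and \eqref{eq:logs}, the lemma applies with $b=\gamma\nu$.

\paragraph{Conclusion.}
By Proposition~\ref{prop:reduction}, the algorithm is trustworthy with error $\delta$. Moreover, with probability at least $1-T^{-6}$, a naive user has $p^{j+1}\le(1+\eta)P_j(q)$ for all $j<J$. If $u(q)$ is a constant vector, then $P_j(q)=\mathbf e$, and on this event $N_z\le(1+\eta)T/K+J\le2T/K$, since $J\le2T/T_1$. So the algorithm is even-handed.

By Lemma~\ref{lem:payoff} and $\tau_j\Phi\le1$, the per-round regret of $P_j(q)$ is at most
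\[
\min\{1,2\Lambda\tau_j\}+(H_1\tau_j)^\beta\le2(H_1\tau_j)^\beta .
\]
Per-round regret is linear in the feed with nonnegative coefficients, and $H_1\le\Lambda^4K^{1/\alpha}$. Thus
\[
\Reg\le T_1+1+\sum_{j<J}8\,T_j(H_1\tau_j)^\beta\le T_1+1+8J\Lambda^{12}K^{\beta/\alpha}\,T\,(K/T)^{\beta/2}.
\]
Finally, $\beta\ge\lb-6/\Lambda$ and $\beta/\alpha\le\min\{1,1/\lambda\}+O(1/\Lambda)$. Since $K\le T$ and $T^{1/\Lambda}\le e$, the right side is $O(\Lambda^{17}R)$.\qed

\subsection{Proof of Corollary~\ref{cor:estimation}}\label{app:estimation}

By \eqref{eq:floor}, $p^j_z\ge T^{-\lb/2}/(2K)$ whatever the user does. The blocks $j<J$ cover at least a third of the horizon, and by (A1) rounding loses at most half of each count in them. So every proposition is made at least $n=\lceil T^{1-\lb/2}/(12K)\rceil$ times. The same is true of the cyclic algorithm.

The first $n$ natural responses to $z$ are independent samples from $q_z$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ their empirical distribution is within $\sqrt{\Lambda/n}$ of $q_z$ for every $z$. With probability at least $1-\delta$, they are also the observed behaviors.\qed

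\section{Omitted Proofs: General Platform Objectives}\label{app:char}

We prove Theorem~\ref{thm:char}(b). Write $\ell(q',q)=\sum_z\TV(q'_z,q_z)$. The main step is to smooth $f$ without breaking its incentives.

\begin{lemma}\label{lem:mollify}
If $f$ satisfies \eqref{eq:IC} and \eqref{eq:IR}, then it is the almost-everywhere limit of a sequence of Lipschitz rules. For each rule $P$ in the sequence there is $b>0$ such that, for all $q,q'$ and $z$, we have $P_z(q)\ge b$ and
\begin{align*}
u(q)\cdot\big(P(q')-P(q)\big)&\le\lambda\,c(P(q');q',q)-b\,\ell(q',q),\\
u(q)\cdot\big(P(q)-\mathbf e\big)&\ge b\,\|P(q)-\mathbf e\|_1 .
\end{align*}
\end{lemma}
\begin{proof}
Let $\varepsilon>0$ be small and put $\gamma=(\log(1/\varepsilon))^{-1/2}$.

\emph{Averaging requires a small transfer.} Let $\xi$ be a random type whose density is smooth and compactly supported in the relative interior of $\cQ$. Put $q^\xi=(1-\varepsilon)q+\varepsilon\xi$ and
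\[
F(q)=\E f(q^\xi),\qquad
\pi(q)=\varepsilon+\frac{\varepsilon}{1-\varepsilon}\,\E\big[u(\xi)\cdot f(q^\xi)\big]\in[\varepsilon,3\varepsilon].
\]
Both are integrals of the bounded function $f$ against smooth kernels, so both are Lipschitz. By Lebesgue's differentiation theorem, $F\to f$ almost everywhere as $\varepsilon\to0$. Apply \eqref{eq:IC} to the pair $q^\xi,(q')^\xi$ and \eqref{eq:IR} to $q^\xi$. Taking expectations and dividing by $1-\varepsilon$,
\begin{align}
u(q)\cdot\big(F(q')-F(q)\big)+\pi(q')-\pi(q)&\le\lambda\,c(F(q');q',q),\label{eq:Fic}\\
u(q)\cdot\big(F(q)-\mathbf e\big)+\pi(q)&\ge\varepsilon .\label{eq:Fir}
\end{align}

\emph{The transfer can be paid in propositions.} Let $v=v(q)$ be the projection of $u(q)$ onto the vectors with zero sum, and let $|\cdot|$ be the Euclidean norm. With $v'=v(q')$, we have $|v'-v|\le\ell(q',q)$. Where $|v|\ge\sqrt\varepsilon$, define
\[
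G(q)=\gamma\mathbf e+(1-\gamma)\big(F(q)+\pi(q)\,v/|v|^2\big).
\]
The entries of $\pi v/|v|^2$ are at most $3\sqrt\varepsilon\le\gamma/(2K)$ in absolute value. So $G$ is a distribution and $G\ge(1-\gamma)F+\gamma\mathbf e/2$. We have $u(q)\cdot v/|v|^2=1$ and $u(q)\cdot v'/|v'|^2\le1+|v'-v|/\sqrt\varepsilon$. By \eqref{eq:Fic} and \eqref{eq:Fir},
\begin{align}
u(q)\cdot\big(G(q')-G(q)\big)&\le(1-\gamma)\lambda\,c(F(q');q',q)+3\sqrt\varepsilon\,\ell(q',q),\label{eq:Gic}\\
u(q)\cdot\big(G(q)-\mathbf e\big)&\ge\varepsilon/2 .\label{eq:Gir}
\end{align}

\emph{Nearly indifferent users get the uniform feed.} Let $\chi=\chi(q)$ be $4\gamma^2\log(|v|/\sqrt\varepsilon)$ clipped to $[0,1]$. It is $0$ for $|v|\le\sqrt\varepsilon$ and $1$ for $|v|\ge\varepsilon^{1/4}$. Define the Lipschitz rule
\[
P=\mathbf e+\chi\,(G-\mathbf e)\ \ge\ \chi(1-\gamma)F+\gamma\mathbf e/2 .
\]
Here and below, a term with coefficient zero is read as zero. Since $U$ is nonconstant, the affine map $v$ is nonzero almost everywhere, so $P\to f$ almost everywhere. By \eqref{eq:Gir}, $u(q)\cdot(P-\mathbf e)\ge\frac\varepsilon4\|P-\mathbf e\|_1$.

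Let $\chi'=\chi(q')$. Then $u(q)\cdot(P(q')-P(q))$ equals $\min\{\chi,\chi'\}\,u(q)\cdot(G(q')-G(q))$ plus a remainder. If $\chi'\le\chi$, the remainder is $-(\chi-\chi')\,u(q)\cdot(G(q)-\mathbf e)\le0$. If $\chi'>\chi$, then $|v'|>|v|$, and the remainder is
\[
(\chi'-\chi)\,v\cdot(G(q')-\mathbf e)\le(\chi'-\chi)|v|\le4\gamma^2\big(|v'|-|v|\big).
\]
Combining this with \eqref{eq:Gic} and the lower bound on $P(q')$,
\[
u(q)\cdot\big(P(q')-P(q)\big)\le\lambda\,c(P(q');q',q)-\Big(\frac{\lambda\gamma}{2K}-3\sqrt\varepsilon-4\gamma^2\Big)\ell(q',q).
\]
The expression in parentheses is positive for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}(b)]
Fix a rule $P$ and its constant $b$ from Lemma~\ref{lem:mollify}. Take $\delta=1/T$, $\lambda_0=\lambda$, and a constant $\eta\le1/4$ with $4\eta\lambda\le b/2$. Use blocks of length $\lceil\sqrt T\rceil$, shortening the last one, and the rules
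\[
P_j=\mathbf e+t_j(P-\mathbf e),\qquad t_j=\min\{1,\ j\eta b/8\}.
\]
All coordinates of every $P_j$ are at least $b$, so $P_j\approx P_{j-1}$. The common value of $\sigma_j$ for $j<J$ tends to $0$ as $T\to\infty$. Since $P$ is Lipschitz, (A1), (A3) and the requirement $\eta\lambda\ge\Lambda^{-2}$ hold for large $T$.

For (A2), we use $P_j\ge t_jP$, $c\le\ell$ and $(1-\eta)^4\ge1-4\eta$. These give
\begin{align*}
u(q)\cdot\big(P_j(q')-P_j(q)\big)&\le(1-\eta)^4\lambda\,c(P_j(q');q',q)-\tfrac b2\,t_j\,\ell(q',q),\\
u(q)\cdot\big(\mathbf e-P_j(q)\big)&\le-b\,\|\mathbf e-P_j(q)\|_1 .
\end{align*}
The two norm terms in (A2) are $O(\sigma_j)\,t_j\ell(q',q)$ and $O(\sigma_j)\|\mathbf e-P_j(q)\|_1$, with constants independent of $T$. For large $T$ they are absorbed by the negative terms above.

By Proposition~\ref{prop:reduction}, for large $T$ the algorithm is trustworthy with error $1/T$. Since $t_j=1$ after a bounded number of blocks, the same proposition shows that its feed converges to $P$ uniformly. Finally, let $P$ run through the sequence of Lemma~\ref{lem:mollify} sufficiently slowly as $T$ grows, and use the cyclic algorithm for the finitely many remaining horizons.
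\end{proof}

\end{document}
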